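# A Sharp Worst-Case Threshold for Two-Step Linear Discriminant Analysis with Overlapping Subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract** Two-step linear discriminant analysis (LDA) computes Fisher's score on subgroups of the features and combines these scores by a second LDA. We determine how close it can come to the Bayes rule when the subgroups may overlap. The two classes are normal with known parameters, and their common covariance matrix has condition number at most $\kappa$. The features form $q$ blocks, and a subgroup contains at most a fixed fraction $\theta<1$ of the blocks. As $\kappa\to\infty$, the number $N$ of subgroups has a sharp threshold at $\log\log N\sim\frac{\pi}{2}\arccos(\sqrt\theta)\sqrt\kappa$. Below it, one model with sufficiently large blocks keeps the efficiency of every choice of subgroups at $O(1/\kappa)$, an order which a partition already guarantees. Above it, for sufficiently large $q$, one fixed choice is nearly Bayes optimal for all models. We also find the exact exponential rate of the worst-case loss when all unions of at most $t$ blocks are used and $q$ is unrestricted. It is a value of the elliptic modular function. Replacing the matrix inverse in the first step by a polynomial removes one of the two exponentials.

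## 1 Introduction

Suppose that an observation $X$ comes from one of two equally likely normal classes with means $\mu_1\ne\mu_2$ and common covariance matrix $\Sigma$. The Bayes rule is Fisher's LDA, which decides by the sign of

$$\delta(X)=(X-\mu)^T\Sigma^{-1}\alpha,\qquad \alpha=\mu_1-\mu_2,\quad \mu=\tfrac12(\mu_1+\mu_2).$$

This function involves all correlations at once, so in high dimensions one looks for rules assembled from smaller pieces. Bickel and Levina (2004) analysed the rule which ignores all correlations. Huy, Frenzel and Bandt (2014) proposed two-step LDA, which computes $\delta$ on disjoint subgroups of the features and then on the resulting scores. They considered a separable covariance matrix $U\otimes V$, with one subgroup for each time point. For known parameters they proved

$$e_2\le\Phi\Big(\frac{2\sqrt\kappa}{1+\kappa}\,\Phi^{-1}(e_1)\Big).\tag{1}$$

Here $e_1$ and $e_2$ are the error rates of LDA and two-step LDA, $\Phi$ is the standard normal distribution function, and $\kappa$ is the condition number of the temporal correlation matrix. They used (1) to decide how to form the subgroups, and noted that it was uninformative at their finest time resolution.

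Write $e_2=\Phi(r\,\Phi^{-1}(e_1))$, and call $r^2$ the *efficiency* and $1-r^2$ the *loss*. The bound (1) guarantees an efficiency of about $4/\kappa$. Can better subgroups remove the loss? If subgroups may overlap, a few of them, each with half of the features, cover every entry of $\Sigma$. One might expect that a moderate number will then reproduce the Bayes rule.

We answer this question for known parameters and arbitrary $\Sigma$ of condition number at most $\kappa$. A number of subgroups which does not depend on the dimension does suffice. For subgroups of half size, large $\kappa$ and sufficiently high dimension, however, the number needed in the worst case is

$$\exp\exp\big((\pi^2/8+o(1))\sqrt\kappa\,\big).$$

Below this threshold the worst-case efficiency is $O(1/\kappa)$, so overlap gains only a constant factor over a split into two halves. This is Theorem 1. Theorem 2 gives the rate of convergence in terms of the size of the subgroups. Theorem 3 shows that one of the two exponentials is caused by using the locally optimal score in the first step.

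The second step is a form of stacking (Breiman 1996), and overlapping subgroups occur in the random subspace method (Ho 1998). Averages of such local rules are known to act like regularized rules, see Durrant and Kabán (2015) and LeJeune et al. (2020). Those results concern particular ensembles, whereas our lower bounds cover every way of combining the scores. Kearns et al. (2026), Pal (2026) and Bateni et al. (2026) study the depth needed by networks whose later units see raw features together with earlier predictions. In our setting the raw features are used only in the first step, and the resource is the number of subgroups. We know of no earlier sharp bound for this problem.

## 2 Two-step LDA with Overlapping Subgroups

Let $X=[X_1^T,\dots,X_q^T]^T\in\mathbb R^d$ with *blocks* $X_j\in\mathbb R^p$ and $d=pq$. A block may hold all electrodes at one time point, or a single feature. A *subgroup* is a set $S\subset[q]=\{1,\dots,q\}$, and $X_S,\alpha_S,\Sigma_S$ denote the corresponding parts of $X,\alpha,\Sigma$. A *design* $\mathcal S$ is a family of subgroups. Its discriminant function is

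$$\delta_{\mathcal S}(X)=\delta\big(\delta(X_S):S\in\mathcal S\big),$$

where linearly redundant scores are omitted. The scores are jointly normal with the same covariance matrix in both classes. Hence no classifier based on these scores, linear or not, has a smaller error than $\delta_{\mathcal S}$.

Fix $\kappa>1$. A *model* is a triple $(p,\alpha,\Sigma)$, and $\mathcal M_\kappa$ is the class of models with $I\preceq\Sigma\preceq\kappa I$ and arbitrary $p$. Rescaling $\Sigma$ or $\alpha$ does not change $r$. Thus $\mathcal M_\kappa$ represents all condition numbers up to $\kappa$, and our examples can be given any Bayes error in $(0,1/2)$.

Let $\Sigma_S^+$ be $\Sigma_S^{-1}$ padded with zeros to size $d\times d$. The score of $S$ has the weight vector $w_S=\Sigma_S^+\alpha$. Put

$$y=\Sigma^{-1/2}\alpha,\qquad P_S=\Sigma^{1/2}\Sigma_S^+\Sigma^{1/2},\qquad J(S)=\alpha^T\Sigma_S^+\alpha=|P_Sy|^2 .$$

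The matrix $P_S$ is an orthogonal projection, and $J(S)$ is the squared Mahalanobis distance between the classes on $S$. We call $J$ the *profile* of the model. A linear rule with weights $w$ has error $\Phi(-w^T\alpha/(2\sqrt{w^T\Sigma w}))$. Therefore

$$r^2|y|^2=\max_{w\in\operatorname{span}\{w_S:\,S\in\mathcal S\}}\frac{(w^T\alpha)^2}{w^T\Sigma w}=|y|^2-|u|^2,\tag{2}$$

where $0/0=0$ and $u$ is the component of $y$ orthogonal to all $P_Sy$ with $S\in\mathcal S$. The same formula describes stacked least squares regression at the population level, with $\alpha$ the covariance between features and response.

**Proposition 1.** *If $\mathcal S$ is a partition into $m$ subgroups, then $r^2\ge1/(m\kappa)$ in every model of $\mathcal M_\kappa$.*

*Proof.* We have $\sum_S\Sigma_S^+\succeq I/\kappa\succeq\Sigma^{-1}/\kappa$, so

$$\sum_{S\in\mathcal S}P_S\succeq I/\kappa.\tag{3}$$

Hence some subgroup has $|P_Sy|^2\ge|y|^2/(m\kappa)$. ∎

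We use two operations on models. *Padding* adds independent features with variance one and no mean difference. It changes no score, so blocks of unequal dimension can be allowed. The *direct sum* takes independent observations from several models and concatenates their $j$-th blocks for each $j$. It stays in $\mathcal M_\kappa$, and profiles add. The span of the weight vectors of a direct sum lies in the direct sum of the separate spans. So, for any design,

$$r^2|y|^2\le\sum_i r_i^2|y_i|^2,\tag{4}$$

where $i$ runs through the summands.

If we admit $\alpha=0$, the profiles of $\mathcal M_\kappa$ form a convex cone. For a real function $F$ on the subsets of $[q]$ with $F(\emptyset)=0$, define

$$\|F\|=\inf\{J_+([q])+J_-([q]):\ F=J_+-J_-\text{ with profiles }J_\pm\}.$$

This number is finite. To see it, take a nonempty set $B$ with $k$ elements and arrange them in a path with adjacency matrix $A$. Let $p=1$ and $\Sigma=\frac{\kappa+1}2I+\frac{\kappa-1}4A$, and let $\alpha$ be the unit vector at the first vertex. For $k=1$ the profile is a positive multiple of $\mathbf 1\{B\subset S\}$. For $k>1$, deleting the last edge lowers the profile by

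$$\frac{(\Sigma_B^{-1})_{1k}^2}{(\Sigma_B^{-1})_{kk}}\;\mathbf 1\{B\subset S\},$$

and $(\Sigma_B^{-1})_{1k}\ne0$ by the cofactor formula. These indicators span all functions $F$ with $F(\emptyset)=0$.

Since also $|F(S)|\le\|F\|$, we have a norm on a finite-dimensional space. In particular it is continuous under pointwise limits. It describes the worst case of every design exactly, by a duality of the kind used in optimal recovery (Micchelli and Rivlin 1977).

**Proposition 2.** *For every design $\mathcal S$,*

$$\sup_{\mathcal M_\kappa}\,(1-r^2)=\sup\{F([q])^2:\ \|F\|\le1,\ F(S)=0\text{ for all }S\in\mathcal S\}.$$

*Proof.* Take a model with $|y|=1$ and $u\neq0$ in (2), and put $v=u/|u|$. The function

$$F(S)=v^TP_Sy=\tfrac14|P_S(v+y)|^2-\tfrac14|P_S(v-y)|^2$$

vanishes on $\mathcal S$ and has norm at most one. It satisfies $F([q])^2=|u|^2=1-r^2$.

Conversely, let $F=J_+-J_-\neq0$ vanish on $\mathcal S$, and put $A_\pm=J_\pm([q])$. Consider the direct sum of the two models. A weight vector $w=\sum c_Sw_S$ has two parts $w_\pm$, and

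$$w_+^T\alpha_+=\sum c_SJ_+(S)=\sum c_SJ_-(S)=w_-^T\alpha_-=:m .$$

The Cauchy–Schwarz inequality gives $m^2\le A_\pm\,w_\pm^T\Sigma_\pm w_\pm$. If $m\ne0$, the quotient in (2) is therefore at most $4/(A_+^{-1}+A_-^{-1})$. If $m=0$ it is zero. Thus

$$r^2\le\frac{4A_+A_-}{(A_++A_-)^2}=1-\frac{F([q])^2}{(A_++A_-)^2}.$$

Now let $A_++A_-$ tend to $\|F\|$. ∎

## 3 Models with Bounded Condition Number

We compare the norm $\|F\|$ with the size of analytic functions on an ellipse. Put

$$\eta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad s=\cosh\eta=\frac{\kappa+1}{\kappa-1}.$$

Then $\eta\ge2/\sqrt\kappa$, and $\eta\sqrt\kappa\to2$ as $\kappa\to\infty$. The map $z(\zeta)=\cos^2(\zeta/2)$ takes the strip $|\operatorname{Im}\zeta|\le h$ onto

$$E_h=\{z\in\mathbb C:\ |z|+|z-1|\le\cosh h\}.$$

Let $T_n$ be the Chebyshev polynomials. We use the following classical facts, see DeVore and Lorentz (1993). A polynomial of degree $n$ which is bounded by one on $[0,1]$ is bounded by $e^{nh}$ on $E_h$ (Bernstein), and its derivative is bounded by $2n^2$ on $[0,1]$ (Markov). A function $g$ analytic near $E_h$ equals $\sum a_nT_n(2z-1)$ on $[0,1]$, with $|a_n|\le2e^{-nh}\max_{E_h}|g|$.

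### From Models to Analytic Functions

We average over random subgroups, as in the symmetrization method of Minsky and Papert (1969). Let

$$\tilde F(z)=\sum_{S\subset[q]}F(S)\,z^{|S|}(1-z)^{q-|S|}.$$

For $z\in[0,1]$ this is the mean of $F(S)$ when each block is selected independently with probability $z$. In particular $\tilde F(1)=F([q])$.

**Lemma 1.** *For $0<h<\eta$ and $z\in E_h$,*

$$|\tilde F(z)|\le M_h\|F\|,\qquad M_h=\frac{2\sqrt\kappa\,e^h}{1-e^{h-\eta}} .$$

*Proof.* It suffices to show $|\tilde J|\le M_hJ([q])$ for a profile $J$. Write $\Sigma=\frac{\kappa-1}2(sI-H)$ with $-I\preceq H\preceq I$. The Chebyshev expansion of $1/(s-x)$ gives

$$\Sigma_S^{-1}=\kappa^{-1/2}\Big(I+2\sum_{n\ge1}e^{-n\eta}\,T_n(H_S)\Big).$$

If $D$ is the coordinate projection onto the blocks in $S$, then $\alpha_S^TH_S^j\alpha_S=\alpha^TD(HD)^j\alpha$. This has degree at most $j+1$ in the indicators of the blocks. Hence the mean of $\alpha_S^TT_n(H_S)\alpha_S$ is a polynomial in $z$ of degree at most $n+1$. On $[0,1]$ it is bounded by $|\alpha|^2\le\kappa J([q])$. Apply Bernstein's inequality and sum over $n$. ∎

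### From Analytic Functions to Models

For a real function $g$ on $[0,1]$ with $g(0)=0$, let $\|g\|_q$ be the norm of $S\mapsto g(|S|/q)$. We build such functions from the copula of Plackett (1965) with odds ratio $\kappa$. With $\xi=2z-1$ and $\xi'=2\tau-1$, it is

$$\Psi(z,\tau)=\frac1{2(\kappa-1)}+\frac{z+\tau}2-\frac{\sqrt Q}4,\qquad Q=(s-\xi\xi')^2-(1-\xi^2)(1-\xi'^2).$$

This function is smooth on $[0,1]^2$, with $\Psi(0,\tau)=\Psi(z,0)=0$ and $\Psi(z,1)=z$. It is the smaller root of

$$\Psi\,(1-z-\tau+\Psi)=\kappa\,(z-\Psi)(\tau-\Psi),\tag{5}$$

and the other root exceeds $(z+\tau)/2$. The limit in the next proof is a form of the law of Wachter (1980). We include a derivation.

**Lemma 2.** *For all $q$ and $0<\tau<1$ we have $\|\Psi(\cdot,\tau)\|_q\le1$.*

*Proof.* Let $p\to\infty$ and $k=\lfloor\tau d\rfloor$. Let $G$ be a standard normal $d\times k$ matrix with rows $g_i^T$, and let $\Pi$ be the projection onto its range. Take $\Sigma=I+(\kappa-1)\Pi$. Let $\alpha$ run through an orthonormal basis of the range, multiplied by $\sqrt{\kappa/d}$, and form the direct sum of these $k$ models. Its profile satisfies $J([q])=k/d\le1$ and

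$$J(S)=\frac\kappa d\operatorname{tr}\big[\Pi_S(I+(\kappa-1)\Pi_S)^{-1}\big]=\frac1d\sum_{\text{rows }i\text{ in }S}\omega_i\,g_i^TW^{-1}g_i .$$

Here $W=\sum_{i=1}^d\omega_ig_ig_i^T$, with $\omega_i=\kappa$ for rows in $S$ and $\omega_i=1$ otherwise. The same sum over all rows equals $k/d$.

Put $W_i=W-\omega_ig_ig_i^T$, $x_i=g_i^TW_i^{-1}g_i$ and $x=\operatorname{tr}W^{-1}$. The Sherman–Morrison formula gives

$$\omega_ig_i^TW^{-1}g_i=\frac{\omega_ix_i}{1+\omega_ix_i},\qquad 0\le\operatorname{tr}W_i^{-1}-x\le\frac1{\lambda_{\min}(W_i)} .$$

The least singular value of a standard normal $n\times k$ matrix is at least $\sqrt n-\sqrt k-v$ with probability at least $1-e^{-v^2/2}$ (Davidson and Szarek 2001). So $\lambda_{\min}(W_i)\ge cd$ with probability tending to one, for some $c>0$. Given $W_i$, the variable $x_i$ has mean $\operatorname{tr}W_i^{-1}$ and variance $2\operatorname{tr}W_i^{-2}$. It follows that $x_i-x\to0$ in probability, with bounds which do not depend on $i$. The summands are bounded, so with $z=|S|/q$,

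$$J(S)=\frac{z\kappa x}{1+\kappa x}+o_P(1),\qquad \tau=\frac{z\kappa x}{1+\kappa x}+\frac{(1-z)x}{1+x}+o_P(1).$$

By monotonicity, $x$ converges in probability to the positive solution of the second equation without its error term. The resulting limit of $J(S)$ solves (5) and is at most $\min(z,\tau)$. It therefore equals $\Psi(z,\tau)$. There are finitely many $S$, so we can choose realizations along which all $J(S)$ converge. Continuity of the norm finishes the proof. ∎

**Lemma 3.** *Let $g$ be real on $[0,1]$ with $g(0)=0$. If $g$ is a polynomial of degree at most $n$, then*

$$\|g\|_q\le4n^4e^{n\eta}\max_{[0,1]}|g|.\tag{6}$$

*If $g$ is analytic near $E_h$ with $h>\eta$, then*

$$\|g\|_q\le384\,(1-e^{\eta-h})^{-5}\max_{E_h}|g|.\tag{7}$$

*Proof.* Put $k(x)=(s^2-1)/(s-x)^2$. Differentiation gives

$$\partial_z\partial_\tau\Psi=\frac{(s^2-1)(s-\xi\xi')}{Q^{3/2}}=\frac1\pi\int_0^\pi k\Big(\xi\xi'+\sqrt{(1-\xi^2)(1-\xi'^2)}\,\cos\omega\Big)\,d\omega .$$

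By the addition theorem (Whittaker and Watson 1927), the same average of the Legendre polynomial $L_j$ equals $L_j(\xi)L_j(\xi')$. Hence the integral operator on $L^2[0,1]$ with kernel $\partial_z\partial_\tau\Psi$ has the eigenfunctions $L_j(2z-1)$. By Rodrigues' formula its eigenvalues are

$$\rho_j=\int_{-1}^1L_j(x)\frac{k(x)}2\,dx=(j+1)\int_{-1}^1Y(x)^j\,\frac{k(x)}2\,dx,\qquad Y(x)=\frac{1-x^2}{2(s-x)} .$$

The function $k/2$ is a probability density on $[-1,1]$. For $0<v<e^{-\eta}$, the set $\{Y>v\}$ is the interval with endpoints $x_\pm=v\pm\sqrt{1-2sv+v^2}$. Since $(s-x_+)(s-x_-)=s^2-1$, its probability is

$$\sqrt{1-2sv+v^2}=\sqrt{(1-ve^\eta)(1-ve^{-\eta})}\ \ge\ 1-ve^\eta .$$

Thus $Y$ is stochastically larger than a uniform variable on $[0,e^{-\eta}]$, and $\rho_j\ge e^{-j\eta}$.

Now let $g$ have degree at most $n$, with $|g|\le1$ on $[0,1]$. The operator maps some polynomial $\varphi$ of degree below $n$ to $g'$. By Markov's inequality, $\|\varphi\|_{L^2}\le2n^2e^{n\eta}$. Expansion in Legendre polynomials gives $\max|\varphi|\le n\|\varphi\|_{L^2}$. Integrating in $z$, and then by parts in $\tau$, we obtain

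$$g(z)=z\,\varphi(1)-\int_0^1\Psi(z,\tau)\,\varphi'(\tau)\,d\tau .$$

The function $z$ has norm one, as $\Sigma=I$ shows. The polynomial $\varphi$ is constant or has at most $n-1$ intervals of monotonicity. So Lemma 2 gives

$$\|g\|_q\le|\varphi(1)|+\int_0^1|\varphi'|\le2n\max|\varphi|,$$

which proves (6). For (7), write $g=\sum_{n\ge1}a_n(T_n(2z-1)-T_n(-1))$. Apply (6) to each term and use $\sum n^4x^n\le24(1-x)^{-5}$. ∎

Lemmas 1 and 3 meet at the same ellipse $E_\eta$. This is why the constants in Sect. 4 are sharp.

### Functions with Prescribed Zeros

Fix $h>0$. For $x\in[0,1)$ put $a=2\arccos\sqrt x$, and define

$$b_x(z(\zeta))=\prod_v\operatorname{sign}(v)\tanh\frac{\pi(v-\zeta)}{4h},$$

where $v$ runs through both progressions $a+2\pi\mathbb Z$ and $-a+2\pi\mathbb Z$, with multiplicity. The product converges locally uniformly for $|\operatorname{Im}\zeta|<2h$ and is even. It is also $2\pi$-periodic, since a shift by $2\pi$ changes exactly two signs.

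So $b_x$ is an analytic function of $z$ near $E_h$, and it is real on the real axis. It has modulus one on the boundary of $E_h$, and its only zero in $E_h$ is a simple zero at $x$. In other words, it is a Blaschke factor of the ellipse. We have

$$b_0(1)^2=\lambda_h:=\prod_{j\ge0}\tanh^8\frac{(2j+1)\pi^2}{4h}.\tag{8}$$

For $|\operatorname{Im}w|\le\pi/4$ we have $|\tanh w|\le1$ and $|1-\tanh w|\le2e^{-2\operatorname{Re}w}$. Summing the latter bound over the factors gives

$$|1-b_x(z(\zeta))|\le9\exp\Big(-\frac{\pi(a-|\operatorname{Re}\zeta|)}{2h}\Big)\qquad\text{for }|\operatorname{Im}\zeta|\le h\le1.\tag{9}$$

## 4 Error Bounds for Two-step LDA

### The Number of Subgroups

Fix $0<\theta<1$, and call a design *admissible* if each subgroup has at most $\theta q$ blocks. If $\theta q\ge1$, there is an admissible partition into at most $1+2/\theta$ subgroups. By Proposition 1 its efficiency is at least a constant multiple of $1/\kappa$. The following theorem says how many subgroups it takes to improve this order.

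**Theorem 1.** *Let $\gamma=\frac\pi2\arccos\sqrt\theta$, let $0<\varepsilon<\gamma$, and put*

$$N_\pm=\exp\exp\big((\gamma\pm\varepsilon)\sqrt\kappa\,\big).$$

*There are constants $C$ and $\kappa_0$, depending only on $\theta$ and $\varepsilon$, such that the following holds for $\kappa\ge\kappa_0$.*

*(a) If $q\ge\log N_+$, there is an admissible design with at most $N_+$ subgroups for which $r^2\ge1-e^{-\kappa}$ in every model of $\mathcal M_\kappa$.*

*(b) For every $q$ there is a model in $\mathcal M_\kappa$ in which $r^2\le C/\kappa$ for all admissible designs with at most $N_-$ subgroups.*

*(c) If $q$ is sufficiently large in terms of $\kappa,\theta,\varepsilon$, then every admissible design with at most $N_-$ subgroups has $r^2\le C/\kappa$ in some model of $\mathcal M_\kappa$ with $p=1$.*

In (b) the design may be random, or chosen with full knowledge of the model. Parts (a) and (c) show that the same threshold holds for arbitrary sets of single features fixed in advance.

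*Proof.* All constants depend only on $\theta$ and $\varepsilon$, and $\kappa$ is large. Put $a_0=2\arccos\sqrt\theta$, so that $\gamma=\pi a_0/4$.

*Part (a).* Choose $a\in(a_0,\pi)$ and $\sigma\in(0,1)$ with $\pi a/(4\sigma)<\gamma+\varepsilon/4$. With $h=\sigma\eta$ we have

$$\frac{\pi a}{2h}\le(\gamma+\varepsilon/4)\sqrt\kappa,\qquad M_h=O(\kappa).$$

Since $z(a)<\theta$, we can fix $\theta_1\in(z(a),\theta)$.

Let $K=\lfloor e^{(\gamma+\varepsilon/2)\sqrt\kappa}\rfloor$. Merge the blocks into $K$ larger blocks, each containing at most $q/K+1$ of them. Take all unions of at most $\theta_1K$ larger blocks. There are at most $2^K\le N_+$ such subgroups, and each has at most $\theta_1(q+K)\le\theta q$ original blocks.

We apply Proposition 2 with $K$ blocks. Let $\|F\|\le1$ and $F(S)=0$ for $|S|\le\theta_1K$. For every $x\ge1$ and complex $z$,

$$|\tilde F(z)|\le\sum_{j>\theta_1K}\binom Kj|z|^j|1-z|^{K-j}\le\big[x^{-\theta_1}(x|z|+|1-z|)\big]^K .$$

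At $z=z(a)$ the bracket is less than one for some $x>1$. Hence $|\tilde F|\le e^{-cK}$ in a fixed complex neighbourhood of $z(a)$, with $c>0$.

Consider the rectangle $|\operatorname{Re}\zeta|\le a$, $|\operatorname{Im}\zeta|\le h$. For large $\kappa$, its vertical sides are mapped into this neighbourhood. On its horizontal sides Lemma 1 applies. The maximum principle for subharmonic functions gives

$$\log|\tilde F(z(\zeta))|\le\log M_h-cK\cos\Big(\frac{\pi\operatorname{Im}\zeta}{2h}\Big)\frac{\cosh(\pi\operatorname{Re}\zeta/(2h))}{\cosh(\pi a/(2h))}$$

throughout the rectangle. At $\zeta=0$ we obtain

$$|F([K])|\le M_h\exp\big(-\tfrac c2\,e^{\varepsilon\sqrt\kappa/4}\big)\le e^{-\kappa/2},$$

which proves (a).

*A model on $K$ blocks.* For (b) and (c) we choose new constants. Take $\theta_1\in(\theta,1)$, $\beta>0$ and $\sigma>1$ such that $a_1=2\arccos\sqrt{\theta_1}$ satisfies

$$\frac{\pi(a_1-2\beta)}{4\sigma}>\gamma-\varepsilon/4 .$$

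Put $h=\sigma\eta$ and $K=\lceil e^{(\gamma-\varepsilon/2)\sqrt\kappa}\rceil$. Let $\mathcal S^*$ consist of all subsets of $[K]$ with at most $\theta_1K$ elements. We show that $\mathcal S^*$ has efficiency $O(1/\kappa)$ in some model.

Let $\ell(z)=1-(1-1/\kappa)z$. Take $p=1$ and

$$v=K^{-1/2}(1,\dots,1)^T,\qquad \Sigma=\kappa I-(\kappa-1)vv^T,\qquad \alpha=\sqrt\kappa\,v .$$

This model has the profile $z/\ell(z)$ at $z=|S|/K$. Its value at $z=1$ is $\kappa$, and so is its norm. We construct a function $g$ with $\|g\|_K=O(1)$ which agrees with $z/\ell(z)$ at all points $j/K\le\theta_1$. Call a quantity *negligible* if it is $O(\kappa^{-m})$ for every fixed $m$.

First we approximate $1/\ell$ away from $z=1$. Fix an even, smooth, $2\pi$-periodic function $\chi$ which is zero for $|\zeta|\le\beta/2$ and one for $\beta\le|\zeta|\le\pi$. Each derivative of $\psi(\zeta)=\chi(\zeta)/\ell(z(\zeta))$ is bounded on the real line, uniformly in $\kappa$. So its cosine coefficients satisfy $\psi_n=O((n+1)^{-m})$ for every $m$. Put

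$$g_0(z)=\sum_{0\le n\le\sqrt\kappa}\psi_nT_n(2z-1),\qquad R=1-\ell g_0 .$$

Since $n\eta=O(1)$ in this sum, (6) applied to each term gives $\|zg_0\|_K=O(1)$. For the same reason, $R(z(\zeta))$ and each of its derivatives are $O(1)$ in the strip $|\operatorname{Im}\zeta|\le h$.

Near real points with $2\beta\le|\zeta|\le\pi$, the function $R(z(\zeta))$ is $\ell(z(\zeta))$ times the tail of the cosine series. At those points it and each of its derivatives are negligible. Taylor's formula in the imaginary direction has a remainder $O(h^m)$ for any fixed order $m$. We conclude that

$$R(z(\zeta))\ \text{ is negligible for }\ 2\beta\le|\operatorname{Re}\zeta|\le\pi,\quad|\operatorname{Im}\zeta|\le h.\tag{10}$$

Next we make the agreement exact. Let $b=\prod_{0\le j\le\theta_1K}b_{j/K}$. Then $|b|\le1$ on $E_h$, and (9) gives

$$|1-b(z(\zeta))|\le9(K+1)e^{-\pi(a_1-2\beta)/(2h)}=O\big(e^{-\varepsilon\sqrt\kappa/4}\big)\tag{11}$$

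for $|\operatorname{Re}\zeta|\le2\beta$ and $|\operatorname{Im}\zeta|\le h$. The zero of $\ell$ is $z_*=z(i\eta)$, so $b(z_*)-1$ is negligible. The function

$$g_1=\frac{R\,\big(1-b/b(z_*)\big)}{\ell}$$

is analytic near $E_h$. By (10) and (11), its numerator is negligible on all of $E_h$. On the boundary of $E_h$ we have $2|z-z_*|\ge\cosh h-\cosh\eta$, so $|\ell|\ge c/\kappa$ there. By the maximum principle $g_1$ is negligible on $E_h$, and (7) shows that $\|zg_1\|_K$ is negligible.

Thus $g=z(g_0+g_1)$ satisfies $\|g\|_K\le C_1$ for a constant $C_1>0$. Moreover

$$\frac z\ell-g=\frac{z\,R\,b}{b(z_*)\,\ell}$$

vanishes at all $j/K\le\theta_1$. The corresponding set function vanishes on $\mathcal S^*$, has norm at most $\kappa+C_1$, and has value at least $\kappa-C_1$ at $[K]$. By Proposition 2 there is a model $\mathfrak m\in\mathcal M_\kappa$ in which $\mathcal S^*$ has efficiency at most $5C_1/\kappa$. The same bound holds for every subfamily of $\mathcal S^*$.

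*Part (b).* For a map $\iota:[K]\to[q]$, place the $j$-th block of $\mathfrak m$ inside block $\iota(j)$, and pad. In this model a subgroup $S\subset[q]$ has the score which $\iota^{-1}(S)$ has in $\mathfrak m$. Take the direct sum over all $q^K$ maps. This model does not depend on the design.

Let $\mathcal S$ be admissible with at most $N_-$ subgroups. Call $\iota$ *good* if $\iota^{-1}(S)\in\mathcal S^*$ for all $S\in\mathcal S$. By Hoeffding's inequality, the proportion of maps which are not good is at most

$$N_-\exp\big(-2(\theta_1-\theta)^2K\big)\le1/\kappa .$$

All summands have the same Mahalanobis distance. Hence (4) gives $r^2\le(5C_1+1)/\kappa$.

*Part (c).* Let $p_0$ be the block dimension of $\mathfrak m$. Sort the $q$ features into at most $2^{N_-}$ classes according to the subgroups which contain them. At most $2^{N_-}Kp_0$ features lie in classes with fewer than $Kp_0$ members. For large $q$, some good map $\iota$ avoids these features.

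Assign to the $j$-th block of $\mathfrak m$ a set of $p_0$ features from the class of $\iota(j)$, using disjoint sets for different $j$. Use the remaining features as padding. Again $S$ has the score of $\iota^{-1}(S)\in\mathcal S^*$, so $r^2\le5C_1/\kappa$. ∎

### The Size of the Subgroups

Let $\mathcal S_t$ consist of all subgroups with at most $t$ blocks. The rule of Huy et al. (2014) is the case $t=1$. Let $\Lambda_t(\kappa)$ be the supremum of the loss of $\mathcal S_t$ over all $q$ and all models in $\mathcal M_\kappa$.

**Theorem 2.** *For every $\kappa>1$ there are $c,C>0$, depending only on $\kappa$, such that for all $t\ge1$*

$$c\,t^{-10}\lambda^t\le\Lambda_t(\kappa)\le C\,t^2\lambda^t,\qquad\lambda=\prod_{j\ge0}\tanh^8\frac{(2j+1)\pi^2}{4\eta}.$$

*Proof.* Let $F$ vanish on $\mathcal S_t$, with $\|F\|\le1$. Then $\tilde F$ has a zero of order at least $t+1$ at the origin. For $h<\eta$, apply Lemma 1 and the maximum principle to $\tilde F/b_0^{t+1}$ on $E_h$. With (8) and Proposition 2 this gives

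$$\Lambda_t(\kappa)\le M_h^2\,\lambda_h^{t+1}.$$

For $h>\eta$ and $q>t$, take $g=\prod_{j=0}^tb_{j/q}$. The set function $g(|S|/q)$ vanishes on $\mathcal S_t$, and its norm is bounded by (7). As $q\to\infty$ we have $g(1)^2\to\lambda_h^{t+1}$. Hence

$$\Lambda_t(\kappa)\ge384^{-2}(1-e^{\eta-h})^{10}\,\lambda_h^{t+1}.$$

Choose $h=\eta(1-\frac1{2t})$ in the first bound and $h=\eta(1+\frac1{2t})$ in the second. Since $\log\lambda_h$ is continuously differentiable in $h$, the ratio $\lambda_h^{t+1}/\lambda^t$ stays between two positive constants. ∎

By Jacobi's product formula and imaginary transformation (Whittaker and Watson 1927), $\lambda$ is the elliptic modular function, that is the squared modulus, at the nome $e^{-2\eta}$. The product shows that

$$1-\lambda\sim16\,e^{-\pi^2\sqrt\kappa/4}\qquad(\kappa\to\infty).$$

So the loss tends to zero uniformly in the dimension, but extremely slowly unless $\kappa$ is small.

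LDA scores do not change under invertible linear transformations within the blocks. In Theorem 1(a) and in the upper bound of Theorem 2, one may therefore take for $\kappa$ the condition number after whitening each block. For separable models this is the number in (1). The lower bounds refer to the condition number of $\Sigma$ itself.

## 5 Choosing the Subgroups and the Scores

We describe three ways around the barrier of Theorem 1.

### Separable Models

For a separable matrix with no vanishing temporal correlation, a small overlap removes the loss in (1) completely.

**Proposition 3.** *Let $\Sigma=U\otimes V$, where all entries of the $q\times q$ matrix $U$ are nonzero. Then $\mathcal S_2$ attains the Bayes error, for every $\alpha$ and every condition number.*

*Proof.* We have $w_S=(U_S^+\otimes V^{-1})\alpha$. The matrices $U_S^+$ with $|S|=1$ span the diagonal matrices. For $S=\{i,j\}$, the $(i,j)$ entry of $U_S^+$ is nonzero. Thus the $U_S^+$ with $|S|\le2$ span all symmetric matrices, including $U^{-1}$. ∎

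### Changing the First Step

For general $\Sigma$, it helps to use scores which are not optimal for their own subgroups. We replace the weights $\Sigma_S^{-1}\alpha_S$ by $f_S(\Sigma_S)\alpha_S$, with real functions $f_S$, and keep LDA as the second step. Regularized LDA is of this form.

**Theorem 3.** *Use the design $\mathcal S_t$, and for all subgroups the polynomial*

$$f(x)=\frac1x\left(1-\frac{T_t\big((\kappa+1-2x)/(\kappa-1)\big)}{T_t(s)}\right).$$

*Then in every model of $\mathcal M_\kappa$,*

$$e_2\le\Phi\big(\tanh(t\eta)\,\Phi^{-1}(e_1)\big).\tag{12}$$

*If $q>t$, no choice of the functions $f_S$ guarantees a larger factor than $\tanh(t\eta)$.*

*Proof.* The polynomial $f$ has degree $t-1$. As in Lemma 1, the padded vector $f(\Sigma_S)\alpha_S$ has degree at most $t$ in the indicators of the blocks. By Möbius inversion, its value $f(\Sigma)\alpha$ at $S=[q]$ is a linear combination of its values for $|S|\le t$. This weight vector is therefore available to the second step, and

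$$|y-\Sigma^{1/2}f(\Sigma)\alpha|=|(I-\Sigma f(\Sigma))y|\le|y|/\cosh(t\eta).$$

This proves (12).

For the converse, take $p=1$ and a path with vertices $0,\dots,t$, and use the other blocks as padding. Let $H$ be symmetric and tridiagonal with zero diagonal. Give the two end edges the weight $1/\sqrt2$ and the other edges the weight $1/2$. For $t=1$ give the single edge the weight one. Then $H$ is similar to the transition matrix of a reflecting random walk, so $\Sigma=\frac{\kappa-1}2(sI-H)$ has its spectrum in $[1,\kappa]$. Let $\alpha$ be the unit vector at vertex $0$.

Every weight vector $f_S(\Sigma_S)\alpha_S$ is zero or is supported on the connected component of $0$ in $S$. For $|S|\le t$ this component misses the vertex $t$.

Substitution shows that $\Sigma^{-1}\alpha$ is proportional to the vector with entries $\cosh((t-j)\eta)$, with both end entries divided by $\sqrt2$. By symmetry $(\Sigma^{-1})_{tt}=(\Sigma^{-1})_{00}$. So omitting the vertex $t$ already causes the loss

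$$\frac{(\Sigma^{-1})_{0t}^2}{(\Sigma^{-1})_{00}\,(\Sigma^{-1})_{tt}}=\frac1{\cosh^2(t\eta)} .\qquad∎$$

The Chebyshev estimate and its sharpness are familiar from the conjugate gradient method (Greenbaum 1979). Here the estimate is attained with a single round of local scores. Since $\tanh\eta=2\sqrt\kappa/(1+\kappa)$, the case $t=1$ with whitened blocks gives (1).

If $q\ge\lceil2t/\theta\rceil$, we can first merge the blocks into $\lceil2t/\theta\rceil$ nearly equal ones. Then Theorem 3 gives an admissible design with at most $2^{\lceil2t/\theta\rceil}$ subgroups. For large $q$, any fixed efficiency below one is thus reached with $\exp(O(\sqrt\kappa))$ subgroups. The table compares the exponential rates in $t$ of the two worst-case losses.

| $\kappa$ | 2 | 4 | 10 | 100 |
|---|---|---|---|---|
| LDA scores, $\lambda$ | 0.376 | 0.836 | 0.9915 | $1-3.3\cdot10^{-10}$ |
| Polynomial scores, $e^{-2\eta}$ | 0.029 | 0.111 | 0.270 | 0.669 |

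### Returning to the Features

Further steps help only if they see the features again. Take a partition into $m$ subgroups. In each round, apply LDA to each subgroup together with the current overall score, and keep the best result.

If $u$ is the current residual, subgroup $S$ lowers $|u|^2$ by at least $|P_Su|^2$. By (3), the loss after $k$ rounds is at most $(1-1/(m\kappa))^k$. This is the usual argument for greedy block coordinate descent. Hence $O(m^2\kappa)$ applications of LDA with feedback reach any fixed efficiency below one. Without feedback, Theorem 1 requires doubly exponentially many.

*Remark 1.* For known parameters, these results suggest the following rule. If the covariance matrix is separable and no temporal correlation vanishes, add the pairs of time points to the design. If only a large bound on the condition number is assumed, more subgroups do little for the worst case. One should then change the scores or feed the overall score back.

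## 6 Conclusion

With overlapping subgroups, two-step LDA can approach the Bayes error uniformly over all covariance matrices of bounded condition number. For subgroups containing at most a fraction $\theta$ of sufficiently many blocks, the number $N$ needed satisfies $\log\log N\sim\frac\pi2\arccos(\sqrt\theta)\sqrt\kappa$. Below this threshold, a partition into a few subgroups is optimal in the worst case up to a constant factor.

Like the bound (1), our results assume known parameters. The unfavourable models have high dimension, and we do not claim that they resemble EEG data. For sets of single features, our lower bound requires the design to be fixed in advance. The case where such sets are chosen with knowledge of the model remains open.
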